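# Solid angles of suitable estimation errors for a pure diffusion system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rod is controlled at one end through an observer that reads the other end. An initial estimation error is called suitable if it keeps every nonnegative initial state nonnegative. This paper determines the proportion of suitable error directions up to absolute constant factors. It treats the finite difference model of order $n$ and the PDE with errors spanned by $n$ modes, for negative gains bounded by the inverse spatial resolution. For a rod of length $L$ and a feedback gain $\kappa$, the proportion has order $n^{-\beta_S}(1+|\kappa|L)^{-(\beta_E-\beta_S)}$. Here $3/16\le\beta_S<\beta_E<0.266$, and $\beta_E$ is twice the persistence exponent of one-dimensional diffusion. The errors that underestimate the controlled end at all times have proportion of order $n^{-\beta_E}$, and $n$ linear inequalities capture a fixed fraction of them. For the finite difference model, a new test with $2n-1$ inequalities captures a fixed fraction of all suitable errors.

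## 1 Introduction

When the state of a system is a temperature or a concentration, a stabilizing feedback should keep it nonnegative; see [9] for the general theory. For the pure diffusion system, this is achieved by the boundary state feedbacks of [5]. Observers make the problem harder, because in the usual observer-based scheme the state and its estimate cannot form a system that is both positive and stabilized [17], [2]. One remedy is to use estimates that bound the state from one side [13].

Piengeon and Winkin [14] took another route for the diffusion system with boundary control and point observation. They required only the true state to be nonnegative, and called an initial estimation error *suitable* if this holds for every nonnegative initial state. They found a cone of suitable errors, consisting of those that underestimate the controlled end at all times. Since this involves infinitely many inequalities, they also gave computable subcones: a polyhedral cone $\mathcal F^{(n)}$ for the discretization of order $n$, and a cone $\mathcal F$ of eigenfunction sums for the PDE. They showed that both contain errors that are not nonpositive.

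The aim here is to measure these cones. If the initial estimate is unbiased, with independent and identically distributed Gaussian errors, how likely is the error to be suitable? How much of that probability do the computable cones retain? The nonpositive orthant accounts only for $2^{-n}$. To our knowledge, these questions have not been considered.

The answer involves the persistence problem of statistical physics. The solution of the heat equation on the line, started from white noise, keeps its sign at a given point during $[1,T]$ with probability $T^{-\theta+o(1)}$. This was predicted in [12], [8], with the numerical value $\theta\approx0.1207$, and proved in [6]. From [7] and [6] we borrow the reduction of random sums to stationary processes in logarithmic time. The analogous exponent in the plane equals $3/16$ [15], [10]. Sharp asymptotics are given in [10] for that case and in [18] for fractional Brownian motion; the latter work also cites the inequality of Hargé [11] used below.

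The contributions are the following. They concern negative gains $\kappa,\gamma$, and the quantitative ones assume $|\kappa|,|\gamma|\le1/\Delta z$, where $\Delta z$ is the spatial resolution. For the PDE, errors are taken in the span of the first $n$ modes.

First, we describe the cone of all suitable errors and show that it shrinks as $|\kappa|$ grows. Second, we find its solid angle, and that of the underestimating cone, up to absolute constants (Theorem 10). The two exponents are proved to differ. Hence, for fixed gains, the conditions of [14] cover a vanishing fraction of the suitable errors. Third, we show that passing to finitely many inequalities costs only a constant factor (Theorem 13). This holds for $\mathcal F^{(n)}$ and for a PDE analogue that is exponentially larger than $\mathcal F$. For the discretized system, it also holds for a new polyhedral cone that retains a fixed fraction of all suitable errors.

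Section 2 presents the models and Section 3 the cones. Section 4 collects auxiliary Gaussian estimates and compares the two exponents. The solid angles are obtained in Section 5, and Section 6 concludes. Elementary estimates are left to the Appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$. The *solid angle* $\Omega(\mathcal C)$ of a cone $\mathcal C$ in a Euclidean space is the fraction of the unit sphere that it contains, or equivalently its standard Gaussian measure. Convolution on $[0,\infty)$ is written $*$. The divided difference of a polynomial $q$ is $q[\mu,\mu']$, with $q[\mu,\mu]=q'(\mu)$. The canonical basis vectors are $\mathbf e_i$, and $\zeta(x):=\min(1,1/x)$.

## 2 Model description

Fix $n\ge2$, a feedback gain $\kappa<0$ and an observer gain $\gamma<0$. The case $\kappa=\gamma$ is allowed. In each model we take $\Delta z$ and $\Delta z^2/D_a$ as units of length and time, and set
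$$a:=|\kappa|\Delta z,\qquad b:=|\gamma|\Delta z .$$

### 2.1 Diffusion system

In the closed loop of [14], the state $x$ and the estimation error $e$ are the mild solutions of
$$\begin{aligned}
x_t&=D_ax_{zz},& x_z(0,t)&=-\kappa\,(x(0,t)+e(0,t)),& x_z(L,t)&=0,\\
e_t&=D_ae_{zz},& e_z(0,t)&=0,& e_z(L,t)&=\gamma e(L,t).
\end{aligned}$$
Put $\Delta z=L/n$. In the new units, the error generator has normalized eigenfunctions $\phi_k=w_k\cos(\vartheta_k\,\cdot)$ and eigenvalues $-\mu_k$, where $\vartheta_k\tan(n\vartheta_k)=b$ and
$$\mu_k=\vartheta_k^2,\qquad w_k^2=\frac2n\Big(1+\frac{\sin2n\vartheta_k}{2n\vartheta_k}\Big)^{-1}.\tag{1}$$
The error space is $V_n:=\operatorname{span}(\phi_1,\dots,\phi_n)$, with the $\mathrm L^2$ inner product.

### 2.2 Approximate model

Put $\Delta z=L/(n-1)$ and $V_n:=\mathbb R^n$. Let $M_0$ be the tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. The finite difference model of [5], [14] reads
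$$\frac{d}{dt}\binom xe=-\mathcal M\binom xe,\qquad
\mathcal M=\begin{pmatrix}M'&a\mathbf e_1\mathbf e_1^\top\\0&M\end{pmatrix},$$
where $M'=M_0+a\mathbf e_1\mathbf e_1^\top$ and $M=M_0+b\mathbf e_n\mathbf e_n^\top$.

Let $\mu_k$ and $\phi_k$ be the eigenvalues and normalized eigenvectors of $M$, and let $w_k$ be the first entry of $\phi_k$. For $b<2$, substitution shows that the $i$-th entry of $\phi_k$ is proportional to $\cos((i-\frac12)\vartheta_k)$. Here $\tan(n\vartheta_k)\tan(\vartheta_k/2)=b/(2-b)$, and
$$\mu_k=4\sin^2\frac{\vartheta_k}2,\qquad
w_k^2=\frac2n\cos^2\frac{\vartheta_k}2\,\Big(1+\frac{\sin2n\vartheta_k}{2n\sin\vartheta_k}\Big)^{-1}.\tag{2}$$
For this model, the "value at the left end" means the first component.

### 2.3 Common form

**Standing Assumption:** $a\le1$ and $b\le1$. It is not needed for Proposition 1.

In both models we take $w_k>0$, and
$$(k-1)\pi/n<\vartheta_k<(k-\tfrac12)\pi/n,\qquad k=1,\dots,n.\tag{3}$$
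Write an initial error as $e_0=-\sum_{k=1}^n\xi_k\phi_k$. The value of $-e$ at the left end is then
$$X(t)=\sum_{k=1}^nw_k\xi_ke^{-\mu_kt}.$$

Let $-\mu_l'$ be the eigenvalues of the $x$-dynamics with $e=0$, and let $w_l'$ be the left end values of its normalized eigenvectors. By reflection, $\mu_l'$ is $\mu_l$ with $a$ in place of $b$. When $x_0=0$, the value of $x$ at the left end is $g*X$, where
$$g(t)=a\sum_l w_l'^2e^{-\mu_l't}.\tag{4}$$

The state is also the response of an insulated rod to the inflow $a(X-g*X)$. Consequently
$$g=ap-a\,p*g,\qquad p(t)=\frac1n+\frac2n\sum_{k\ge1}\rho_t\Big(\frac{k\pi}n\Big),\tag{5}$$
where $p$ is the left end impulse response of the insulated rod. Here $\rho_t(u)=e^{-tu^2}$ for the PDE, and $\rho_t(u)=\cos^2(u/2)\,e^{-4t\sin^2(u/2)}\mathbb 1_{[0,\pi]}(u)$ for the approximate model. In terms of Laplace transforms, $\hat g=a\hat p/(1+a\hat p)$, so $\int_0^\infty g\le1$.

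## 3 Cones of suitable estimation errors

Let $\mathcal S_\kappa$ be the set of all suitable $e_0\in V_n$, and let
$$\mathcal E:=\{e_0\in V_n:X(t)\ge0\text{ for all }t\ge0\}.$$
For the approximate model, $\mathcal E$ is the cone $\mathcal E^{(n)}$ of [14]. For the PDE, the corresponding cone of [14] is defined by the signs of resolvent powers at the left end. By the Post–Widder inversion formula, its intersection with $V_n$ is $\mathcal E$.

**Proposition 1.** *In both models, for any fixed $\gamma<0$:*

*α) $e_0\in\mathcal S_\kappa$ if, and only if, $g*X\ge0$. In particular $\mathcal E\subseteq\mathcal S_\kappa$.*

*β) If $\kappa'<\kappa<0$, then $\mathcal S_{\kappa'}\subseteq\mathcal S_\kappa$.*

**Proof.** The trajectory issued from $(x_0,0)$ is nonnegative when $x_0\ge0$. By linearity, $e_0$ is therefore suitable exactly when the state issued from $(0,e_0)$ is nonnegative. That state is continuous and has left end value $g*X$, which proves necessity.

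For the PDE, sufficiency follows from the maximum principle, since the initial state is zero and the right end is insulated. For the approximate model, $(x_2,\dots,x_n)$ is the state of a positive system with input $x_1$.

For β), let $a<a'$ correspond to $\kappa,\kappa'$. Comparing Laplace transforms gives
$$g_a=\frac a{a'}\,g_{a'}+\Big(1-\frac a{a'}\Big)\,g_a*g_{a'}.$$
Hence $g_{a'}*X\ge0$ implies $g_a*X\ge0$. ∎

The next lemma rests on Newton's form of the matrix exponential [16], whose positivity is familiar from phase-type distributions [4]. A version for the symmetric matrix $M$ is proved in [14].

**Lemma 2.** *Let $B$ be a real matrix with eigenvalues $0<\nu_1\le\dots\le\nu_N$, counted with algebraic multiplicity, and put*
$$q_m(\mu):=\prod_{j=m+1}^N(1-\mu/\nu_j).$$
*If a linear form $\Theta$ and a vector $z$ satisfy $\Theta(q_m(B)z)\ge0$ for $m=1,\dots,N$, then $\Theta(e^{-tB}z)\ge0$ for all $t\ge0$.*

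**Proof.** The functions $y_m(t)=\Theta(q_m(B)e^{-tB}z)$ satisfy $\dot y_m=\nu_m(y_{m-1}-y_m)$, and $y_0=0$ by the Cayley–Hamilton theorem. By induction, every $y_m$ is nonnegative. The claim is the case $m=N$. ∎

We apply the lemma twice. In both models, the nodes $\mu_1,\dots,\mu_n$ give the cone
$$\mathcal G:=\Big\{e_0\in V_n:\sum_kw_k\xi_k\,q_m(\mu_k)\ge0,\ m=1,\dots,n\Big\}.\tag{6}$$

For the approximate model, take also $B=\mathcal M$ and $z=(0,e_0)$, with $\Theta$ the first coordinate. The $2n$ nodes are now the $\mu_k$ and the $\mu_l'$. The upper right block of $\mathcal M^r$ is $a\sum_{i+j=r-1}M'^i\mathbf e_1\mathbf e_1^\top M^j$, so the resulting cone is
$$\mathcal H_\kappa:=\Big\{e_0\in V_n:-a\sum_{k,l}w_k\xi_k\,w_l'^2\,q_m[\mu_l',\mu_k]\ge0,\ m=1,\dots,2n-1\Big\}.\tag{7}$$
The inequality for $m=2n$ is void.

**Proposition 3.** *In both models $\mathcal G\subseteq\mathcal E$. For the approximate model, $\mathcal G=\mathcal F^{(n)}$ and $\mathcal H_\kappa\subseteq\mathcal S_\kappa$. For the PDE, $\mathcal F\cap V_n\subseteq\mathcal G$ and $\Omega(\mathcal F\cap V_n)\le(n+1)2^{-n}$.*

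**Proof.** The inclusions $\mathcal G\subseteq\mathcal E$ and $\mathcal H_\kappa\subseteq\mathcal S_\kappa$ follow from Lemma 2 and Proposition 1. The vectors that define $\mathcal F^{(n)}$ in [14] are $q_m(M)\mathbf e_1$, $m=1,\dots,n$, so $\mathcal G=\mathcal F^{(n)}$.

By definition, $e_0\in\mathcal F\cap V_n$ means that $\sum_kw_k\xi_k\ge0$ and that all positive $\xi_k$ precede all negative ones. This leaves at most $n+1$ orthants. It also makes every partial sum of $(w_k\xi_k)$ nonnegative. Since $q_m(\mu_k)$ is nonnegative and nonincreasing in $k$, Abel summation gives $e_0\in\mathcal G$. ∎

**Remark 4.** The test (7) is an explicit Euler scheme. Start from $(0,e_0)$, take steps of lengths $1/\nu_{2n},\dots,1/\nu_2$, and check that $x_1\ge0$ after each step. Given the eigenvalues, this takes $O(n^2)$ operations in exact arithmetic.

## 4 Gaussian estimates

Let $W$ be a white noise on $\mathbb R$, that is, a centered Gaussian family $(W(f))_{f\in\mathrm L^2(\mathbb R)}$ with covariance $\langle f,f'\rangle$. For $U\subset\mathrm L^2(\mathbb R)$, set
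$$P(U):=\mathbb P\big(W(f)\ge0\ \ \forall f\in U\big),\qquad \|U\|_W:=\mathbb E\sup_{f\in U}|W(f)|.$$
Such events and suprema are taken along a countable dense subset. Besides the Cameron–Martin formula and the log-concavity of Gaussian measures [3], we use three known inequalities.

*Slepian's inequality* [1, Theorem 2.2.1]. For centered Gaussian families with given variances, the probability of staying above prescribed levels increases with the covariances. In particular, two events of the form $\{W(f)\ge h_f\ \forall f\in U\}$ that involve only nonnegative functions are nonnegatively correlated.

*Dudley's bound* [1, Theorem 1.3.3], in the following special case. If $\tau\mapsto d_\tau\in\mathrm L^2$ is $K$-Lipschitz on an interval of length at most one, and $\|d_\tau\|_2\le\varepsilon\le K$, then $\|\{d_\tau\}\|_W\le C(K)\varepsilon^{1/2}$.

*Hargé's inequality* [11]. Let $Y$ be a centered Gaussian vector, let $A$ be the event that $Y$ lies in a convex set of positive probability, and let $\Psi$ be convex. Then $\mathbb E[\Psi(Y-\mathbb E[Y|A])\,|\,A]\le\mathbb E\Psi(Y)$.

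Now let $A$ be the event defining $P(U)>0$, and write $\bar W(d):=\mathbb E[W(d)|A]$. Exhausting $U$ and then $D$ by finite subsets, Hargé's inequality gives
$$\mathbb E\Big[\sup_{d\in D}|W(d)-\bar W(d)|\ \Big|\ A\Big]\le\|D\|_W\qquad(D\subset\mathrm L^2).\tag{8}$$

### 4.1 Comparison lemmas

These lemmas are auxiliary. We prove them because the families of Section 5 are not stationary, and some are finite. In this subsection, constants may depend on a parameter $K\ge1$.

A *chain* $U$ is a union of finitely many nonempty blocks $U_j\subset\mathrm L^2(\mathbb R)$, indexed by integers, such that for all $f,f'\in U_j$,
$$0\le f(y)\le Ke^{-|y-j|/2},\qquad\langle f,f'\rangle\ge1/K,\qquad\|U_j\|_W\le K.\tag{9}$$

**Lemma 5.** *Every chain $U$ satisfies $P(U)>0$ and the following.*

*α) For all $h_j\ge0$, $\ \mathbb P\big(W(f)\ge-h_j\ \ \forall j,\ \forall f\in U_j\big)\le e^{C\sum_jh_j}P(U)$.*

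*β) For $d\in\mathrm L^1\cap\mathrm L^2$, $|\bar W(d)|\le C\|d\|_1$. If moreover $d\ge0$, then $\bar W(d)\ge0$.*

**Proof.** For real $h=(h_j)$, let $\Lambda(h)$ be the logarithm of the probability in α). Pick $f_j\in U_j$. By (9), after $W$ is shifted by a large multiple of $\sum_jf_j$, the constraints hold with positive probability. Since such shifts preserve null sets, $\Lambda$ is finite.

The function $\Lambda$ is also concave and nondecreasing. Hence there are $\lambda_j\ge0$ such that
$$\Lambda(h)\le\Lambda(0)+\sum_j\lambda_jh_j\quad\text{for all }h.\tag{10}$$

Let $d\in\mathrm L^2$, $\varepsilon>0$ and $h_j=\sup_{f\in U_j}\langle f,d\rangle$. The Cameron–Martin formula and Jensen's inequality yield
$$\Lambda(\varepsilon h)\ge\log\mathbb E\big[\mathbb 1_Ae^{\varepsilon W(d)-\varepsilon^2\|d\|_2^2/2}\big]\ge\Lambda(0)+\varepsilon\bar W(d)-\tfrac12\varepsilon^2\|d\|_2^2 .$$
Combine this with (10), let $\varepsilon\to0$, and repeat for $-d$. We obtain
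$$\sum_j\lambda_j\inf_{f\in U_j}\langle f,d\rangle\le\bar W(d)\le\sum_j\lambda_j\sup_{f\in U_j}\langle f,d\rangle.\tag{11}$$

In particular, $\bar W(f)\ge\lambda_j/K$ for $f\in U_j$. Suppose that $\lambda_j\ge K(2K+1)$. By (8) and Markov's inequality, with conditional probability at least $1/2$ given $A$, one has $W(f)\ge1$ for all $f\in U_j$. Thus $\Lambda(-\mathbf e_j)\ge\Lambda(0)-\log2$, and (10) gives $\lambda_j\le\log2$, a contradiction.

Therefore $\lambda_j\le K(2K+1)$ for every $j$. Now α) follows from (10), and β) from (11) and (9). ∎

Taking the $h_j$ large in α) shows that $P(U)\ge c$ for every chain with at most three blocks.

**Lemma 6.** *Let $U$ and $U'$ be chains such that $U_j'\subseteq U_j+D_j$ for every block of $U'$. Suppose that $\|D_j\|_W+\sup_{d\in D_j}\|d\|_1\le\varepsilon_j$, where $\varepsilon_j>0$ and $\sum_j\varepsilon_j^{1/2}\le K$. Then $P(U')\ge cP(U)$.*

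**Proof.** Let $Z_j=\sup_{d\in D_j}|W(d)|$. By (8) and Lemma 5β, $\mathbb E[Z_j|A]\le C\varepsilon_j$. Apply Markov's inequality to $\sum_j\varepsilon_j^{-1/2}Z_j$. With conditional probability at least $1/2$, we have $Z_j\le h_j:=2CK\varepsilon_j^{1/2}$ for all $j$. In that case $W(f)\ge-h_j$ on each $U_j'$. Lemma 5α, applied to $U'$, gives $P(U)/2\le CP(U')$. ∎

A curve $(f_\tau)_{\tau\in J}$ on a compact interval $J$ is *regular* if
$$0\le f_\tau(y)\le Ke^{-|y-\tau|/2},\qquad f_\tau\ge1/K\text{ on }[\tau,\tau+2],\qquad\|f_\tau-f_\sigma\|_2\le K|\tau-\sigma|.$$
The nonempty sets $\{f_\tau:\tau\in J\cap[j,j+1)\}$ then form a chain, with a constant depending only on $K$. We write $P_f(J)$ for its probability.

**Lemma 7.** *α) If $f$ and $\tilde f$ are regular on $J$ and*
$$\|f_\tau-\tilde f_\tau\|_\infty\le Ke^{-\operatorname{dist}(\tau,\partial J)/8},\tag{12}$$
*then $P_f(J)\asymp P_{\tilde f}(J)$.*

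*β) If $f$ is regular on $[\tau_0,\tau_2]\ni\tau_1$, then $P_f([\tau_0,\tau_2])\asymp P_f([\tau_0,\tau_1])\,P_f([\tau_1,\tau_2])$.*

**Proof.** Suppose that $d_\tau=\tilde f_\tau-f_\tau$ is bounded by $\eta$ on a block. Then $|d_\tau(y)|\le C\eta^{1/2}e^{-|y-\tau|/4}$. By Dudley's bound, we may take $\varepsilon_j=C\eta^{1/4}$ in Lemma 6. This proves α).

In β), the lower bound is Slepian's inequality. The upper bound is clear if $\tau_2\le\tau_1+2$, because then $P_f([\tau_1,\tau_2])\ge c$. Otherwise put $J^-=[\tau_0,\tau_1]$ and $J^+=[\tau_1+2,\tau_2]$, and define
$$\tilde f_\tau=f_\tau\mathbb 1_{(-\infty,\tau_1+2]}\ \text{ on }J^-,\qquad\tilde f_\tau=f_\tau\mathbb 1_{[\tau_1+2,\infty)}\ \text{ on }J^+.$$
These two curves are regular, they use independent parts of the noise, and $\|f_\tau-\tilde f_\tau\|_\infty\le Ce^{-|\tau-\tau_1|/2}$. Lemma 6 and then α) give
$$P_f([\tau_0,\tau_2])\le CP_{\tilde f}(J^-)P_{\tilde f}(J^+)\le CP_f(J^-)P_f(J^+).$$
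Finally, $P_f([\tau_1,\tau_2])\ge P_f([\tau_1,\tau_1+2])P_f(J^+)\ge cP_f(J^+)$. ∎

### 4.2 The two exponents

For $i\in\{E,S\}$, let $\varphi^i_\tau(y):=v^{1/2}\Phi_i(v)$, where $v=e^{\tau-y}$ and
$$\Phi_E(v)=e^{-v^2},\qquad\Phi_S(v)=\int_0^1e^{-v^2(1-r)}\frac{dr}{2\sqrt r}.$$
We have $e^{-v^2}\le\Phi_i(v)\le\zeta(v^2)$, where the upper bound for $\Phi_S$ is Chebyshev's integral inequality. Moreover $|\Phi_i'(v)|\le2v\Phi_i(v)\le2$ and $v|\Phi_i'(v)|\le2\Phi_i(v/\sqrt2)$. Both curves are therefore regular.

With $t=e^{2\tau}$ and $t'=e^{2\sigma}$, one has $\langle\varphi^E_\tau,\varphi^E_\sigma\rangle=\frac{\sqrt\pi}2(tt')^{1/4}(t+t')^{-1/2}$. Similarly, $\langle\varphi^S_\tau,\varphi^S_\sigma\rangle$ equals $\frac{\sqrt\pi}8(tt')^{-1/4}$ times
$$\int_0^t\!\!\int_0^{t'}\frac{ds'\,ds}{\sqrt{(t-s)(t'-s')(s+s')}}=2\pi\big(\sqrt t+\sqrt{t'}-\sqrt{t+t'}\big).$$
This identity holds because both sides have the double Laplace transform $\pi^{3/2}/\big(\lambda\lambda'(\sqrt\lambda+\sqrt{\lambda'})\big)$. The stationary processes $W(\varphi^i_\tau)$ thus have the correlation functions
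$$r_E(\tau)=\frac1{\sqrt{\cosh\tau}},\qquad r_S(\tau)=\frac{2+\sqrt2}{2\cosh(\tau/2)+\sqrt{2\cosh\tau}}.\tag{13}$$

By Lemma 7β and Fekete's lemma, applied in both directions, there are numbers $\beta_E,\beta_S$ such that
$$P_{\varphi^i}(J)\asymp e^{-\beta_i|J|}.\tag{14}$$
Since $r_E$ is the correlation of the white noise heat solution at times $e^{2\tau}$ [6], we have $\beta_E=2\theta$.

**Proposition 8.** *One has $\frac3{16}\le\beta_S<\beta_E\le\frac3{16}\sqrt2$, and $\beta_S\le\frac3{16}2^{1/4}$.*

**Proof.** With $x=\cosh(\tau/2)$, we have $x\le\sqrt{\cosh\tau}\le2x-1$. Hence
$$x\le\frac1{r_S}\le1+\sqrt2\,(x-1)\le\cosh\frac{2^{1/4}\tau}2,\qquad\frac1{r_E}\le1+2(x-1)\le\cosh\frac{\sqrt2\,\tau}2 .$$
The stationary Gaussian process with correlation $1/\cosh(\tau/2)$ stays nonnegative on $[0,T]$ with probability $e^{-3T/16+o(T)}$ [15], [10]. Slepian's inequality now gives all the nonstrict bounds.

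For the strict one, (13) shows that $r_S/r_E=(1+\sqrt2)/(1+\sqrt{1+r_E^2})$, whence
$$r_S\ge r_E+\tfrac17r_E(1-r_E).\tag{15}$$
We use this margin to amplify the noise on long intervals.

Let $f_\tau=\varphi^E_\tau/\|\varphi^E_0\|_2$. Let $T=NR$ with positive integers $N,R$, and let $A$ be the event defining $P_f([0,T])$. For $j=0,\dots,T$, Slepian's inequality gives
$$\bar W(f_j)\ge\mathbb P(W(f_j)\ge1\,|\,A)\ge c.$$
Also $\sum_{j=0}^Tf_j\le C\mathbb 1_{[0,T]}+d$, where $d$ is the part of the sum outside $[0,T]$ and $\|d\|_1\le C$. By Lemma 5β, there is an absolute $c_1>0$ such that $\bar W(\mathbb 1_{[0,T]})\ge c_1T$ for large $T$.

Fix $R\ge4/c_1^2$ and set $\chi_i=R^{-1/2}\mathbb 1_{[iR,(i+1)R)}$ for $0\le i<N$. The Cauchy–Schwarz inequality gives $\sum_i\bar W(\chi_i)^2\ge c_1^2RN\ge4N$.

Let $Q$ be the orthogonal projection onto the span of the $\chi_i$, and let $W'$ be an independent white noise. For $0<\varepsilon\le1$, put $Z_\tau=W(f_\tau)+\sqrt\varepsilon\,W'(Qf_\tau)$. The process $Z$ has the law of $(W(f_\tau))$ under the probability with density
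$$\prod_i(1+\varepsilon)^{-1/2}\exp\frac{\varepsilon W(\chi_i)^2}{2(1+\varepsilon)}.$$
Jensen's inequality, conditionally on $A$, therefore yields
$$\mathbb P(Z\ge0\text{ on }[0,T])\ge e^{N\varepsilon/2}P_f([0,T]).\tag{16}$$

It remains to bound the correlation of $Z$. For $\tau\le\sigma$, put $r=r_E(\sigma-\tau)$ and $\varrho=\langle Qf_\tau,f_\sigma\rangle\ge0$. Since $Qf_\tau(y)\le Ce^{R/2}e^{(\tau-y)/2}$ and $\int e^{(\sigma-y)/2}f_\sigma(y)\,dy\le C$, we have
$$\varrho\le Ce^{R/2}e^{(\tau-\sigma)/2}\le Ce^{R/2}r.$$
By the Cauchy–Schwarz inequality, the product of the standard deviations of $Z_\tau$ and $Z_\sigma$ is at least $1+\varepsilon\varrho$. Their correlation is thus at most
$$\frac{r+\varepsilon\varrho}{1+\varepsilon\varrho}\le r+C\varepsilon e^{R/2}\,r(1-r).$$
By (15), this is at most $r_S(\sigma-\tau)$ for a small $\varepsilon$ independent of $N$. Slepian's inequality then bounds the left side of (16) by $P_{\varphi^S}([0,T])$. Letting $N\to\infty$ gives $\beta_S\le\beta_E-\varepsilon/(2R)$. ∎

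## 5 Solid angles

### 5.1 The cones $\mathcal E$ and $\mathcal S_\kappa$

For $t>0$, let
$$G_t(\mu)=\int_0^tg(s)e^{-\mu(t-s)}ds,\qquad\Gamma(t)=G_t(0),\qquad\psi^E_t(\mu)=e^{-t\mu},\qquad\psi^S_t(\mu)=\frac{G_t(\mu)}{\Gamma(t)}.$$
By Proposition 1, the cones $\mathcal E$ and $\mathcal S_\kappa$ are described, with $i=E$ and $i=S$ respectively, by
$$\sum_kw_k\xi_k\,\psi^i_t(\mu_k)\ge0\quad\text{for all }t>0.\tag{17}$$
Their solid angles are the probabilities of (17) for independent standard Gaussian $\xi_k$.

To express these variables through $W$, put $u=e^{-y}$, $I_k=((k-1)\pi/n,k\pi/n]$ and $\omega_k=w_k\sqrt{n/2}$. We may take $\xi_k=\sqrt{n/\pi}\,W(u^{1/2}\mathbb 1_{I_k}(u))$. For $t=e^{2\tau}$ and a function $\psi$, write $v=u\sqrt t=e^{\tau-y}$ and define
$$[\psi]_t(y):=v^{1/2}\sum_{k=1}^n\omega_k\psi(\mu_k)\mathbb 1_{I_k}(u).$$
Then $W([\psi]_t)$ is a positive multiple of $\sum_kw_k\xi_k\psi(\mu_k)$. Finally, set $f^i_\tau:=[\psi^i_t]_t$ and $\ell:=\min(n,1/a)$.

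**Lemma 9.** *The following hold with absolute constants.*

*α) If $1\le t\le n^2$ and $|\psi(\mu_k)|\le\zeta(t\mu_k)$ for all $k$, then $|[\psi]_t(y)|\le Ce^{-|y-\tau|/2}$.*

*β) The curves $f^E$ and $f^S$ are regular on $[0,\log n]$.*

*γ) Condition (12) holds for $(f^E,\varphi^E)$ on $[0,\log n]$, for $(f^S,\varphi^S)$ on $[0,\log\ell]$, and for $(f^S,\varphi^E)$ on $[\log\ell,\log n]$.*

**Proof.** Appendix A shows that, for $u\in I_k$,
$$\tfrac2\pi\big(u-\tfrac\pi n\big)\le\sqrt{\mu_k}\le u+\tfrac\pi n,\qquad|\sqrt{\mu_k}-u|\le\tfrac\pi n+\tfrac{u^3}{24},\tag{18}$$
$$0\le1-\omega_k\le C\big(u^2+\tfrac1{nu}\big),\qquad\omega_k\ge c\ \text{ if }u\le1,\tag{19}$$
and that, for all $t>0$ and $\mu\ge0$,
$$e^{-t\mu}\le\psi^i_t(\mu)\le\zeta(t\mu),\qquad|t\,\partial_t\psi^i_t(\mu)|\le C\zeta(t\mu).\tag{20}$$

For $t\le n^2$, (18) gives $\frac2\pi(v-\pi)\le\sqrt{t\mu_k}\le v+\pi$. Hence $v^{1/2}\zeta(t\mu_k)\le C\min(v^{1/2},v^{-3/2})$, which implies α).

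By α) and (20), both $f^i_\tau$ and $\partial_\tau f^i_\tau$ are bounded by $Ce^{-|y-\tau|/2}$. If $y\in[\tau,\tau+2]$, then $e^{-2}\le v\le1$ and $u\le1$, so $f^i_\tau(y)\ge c$. This proves β).

For γ), let $J$, $\psi_t$ and $\Phi$ be those of any of the three cases, and put $\eta=e^{-\operatorname{dist}(\tau,\partial J)}$. Then $t^{-1/2}\le\eta$ and $\sqrt t/n\le\eta$. Appendix A also shows that
$$\sup_{\mu\ge0}|\psi_t(\mu)-\Phi(\sqrt{t\mu})|\le C\eta.\tag{21}$$

If $\eta^{1/4}\le v\le\eta^{-1/4}$, then $u$ and $1/(nu)$ are at most $\eta^{3/4}$. Thus $1-\omega_k\le C\eta^{3/4}$ and $|\sqrt{t\mu_k}-v|\le C\eta$. Since $|\Phi'|\le2$, the two curves differ there by at most $Cv^{1/2}\eta^{3/4}\le C\eta^{5/8}$. For all other $v$, both curves are bounded by $C\min(v,1/v)^{1/2}\le C\eta^{1/8}$. ∎

**Theorem 10.** *In both models, for all $n\ge2$ and all $\kappa,\gamma\in[-1/\Delta z,0)$,*
$$\Omega(\mathcal E)\asymp n^{-\beta_E},\qquad\Omega(\mathcal S_\kappa)\asymp n^{-\beta_S}\,(1+|\kappa|L)^{-(\beta_E-\beta_S)},$$
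*with absolute constants. In particular, for fixed gains, $\Omega(\mathcal E)/\Omega(\mathcal S_\kappa)\to0$ as $n\to\infty$.*

**Proof.** By Lemmas 7 and 9 and by (14),
$$P_{f^E}([0,\log n])\asymp n^{-\beta_E},\qquad P_{f^S}([0,\log n])\asymp\ell^{-\beta_S}(n/\ell)^{-\beta_E}.$$
Since $n/\ell=\max(1,an)\asymp1+|\kappa|L$, these are the announced orders. They are the probabilities of (17) restricted to $1\le t\le n^2$, so the upper bounds follow.

All coefficients in (17) are nonnegative. By Slepian's inequality, it remains to show that (17) holds with probability at least $c$ on each of $(0,1]$ and $[n^2,\infty)$.

Since $\mu_k\le\pi^2$, the functions $[\psi^E_t]_1$, $0\le t\le1$, form a chain with one block. Hence $X\ge0$ on $[0,1]$ with probability at least $c$. On this event, $g*X\ge0$ on $[0,1]$ as well.

For $t\ge n^2$ and $k\ge2$, Appendix B gives $\psi^i_t(\mu_k)\le Ck^{-2}\psi^i_t(\mu_1)$. Also $w_k\le Cw_1$ by (19). So (17) holds on $[n^2,\infty)$ as soon as $\xi_1\ge C\sum_{k\ge2}k^{-2}|\xi_k|$. This event has probability at least $c$.

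The last assertion follows from Proposition 8. ∎

By [14], the PDE with $e=0$ has a stability margin of at least $\alpha\in(0,\alpha_{\max})$, where $\alpha_{\max}=\pi^2D_a/(4L^2)$, exactly when
$$\kappa\le\kappa_*:=-\sqrt{\alpha/D_a}\,\tan\big(L\sqrt{\alpha/D_a}\big).$$
The gain $\kappa_*$ was selected there because it minimizes $\kappa^2$. It also maximizes the set of suitable errors.

**Corollary 11.** *For the PDE with fixed $\gamma<0$, the cone $\mathcal S_{\kappa_*}$ contains $\mathcal S_\kappa$ for every $\kappa$ that ensures the margin $\alpha$. If $|\kappa_*|,|\gamma|\le n/L$, then*
$$\Omega(\mathcal S_{\kappa_*})\asymp n^{-\beta_S}(1-\alpha/\alpha_{\max})^{\beta_E-\beta_S}.$$

**Proof.** Combine Proposition 1β and Theorem 10 with the relation $1+x\tan x\asymp(1-4x^2/\pi^2)^{-1}$ on $(0,\pi/2)$. ∎

### 5.2 The polyhedral cones

We treat $\mathcal G$ (with $N=n$ and $i=E$) and $\mathcal H_\kappa$ (with $N=2n$ and $i=S$) together. For $1\le m<N$, define
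$$t_m=\sum_{j>m}\frac1{\nu_j},\qquad\delta_m=\frac1{t_m\nu_{m+1}}.$$
In the Euler scheme, $t_m$ is the elapsed time and $\delta_m$ is the relative length of the latest step. The $m$-th inequality in (6) or (7) reads $\sum_kw_k\xi_k\tilde\psi_m(\mu_k)\ge0$, where
$$\tilde\psi_m=q_m\ \text{ for }\mathcal G,\qquad\tilde\psi_m(\mu)=-\frac a{\Gamma(t_m)}\sum_lw_l'^2\,q_m[\mu_l',\mu]\ \text{ for }\mathcal H_\kappa.$$

**Lemma 12.** *For all $k$ and $1\le m<N$, one has $\tilde\psi_m(\mu_k)\ge0$. If $\delta_m\le1/4$, then*
$$|\tilde\psi_m(\mu_k)-\psi^i_{t_m}(\mu_k)|\le C\delta_m\,\zeta(t_m\mu_k).$$

**Proof.** Let $h=-q_m'$ on $[0,\nu_{m+1}]$ and $h=0$ beyond. Then $h\ge0$ and, for all indices $j\ne j'$,
$$q_m(\nu_j)=\int_{\nu_j}^\infty h,\qquad-q_m[\nu_j,\nu_{j'}]=\int_0^1h\big(\nu_j+r(\nu_{j'}-\nu_j)\big)\,dr.\tag{22}$$
The second identity remains true when $\nu_j=\nu_{j'}$, because a repeated node larger than $\nu_{m+1}$ is a double zero of $q_m$. Nonnegativity follows.

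Now write $t=t_m$, $\delta=\delta_m\le1/4$ and $x=t\mu$. We claim that
$$|h(\mu)-te^{-x}|\le C\delta\,te^{-x/2}\qquad(\mu\ge0).\tag{23}$$
If $\mu>\nu_{m+1}$, then $\delta x>1$, so $te^{-x}\le\delta\,txe^{-x}$ and (23) holds.

Otherwise the numbers $x_j=\mu/\nu_j$, $j>m$, lie in $[0,\min(1,\delta x)]$ and sum to $x$. The quotient $h(\mu)/t$ is a convex combination of the products of all but one of the factors $1-x_j$. Since $e^{-x_j}(1-x_j^2)\le1-x_j\le e^{-x_j}$, each such product lies between $e^{-x}(1-\delta x^2)$ and $e^{-(1-\delta)x}$. This gives (23) again.

For $\mathcal G$, integrate (23) over $[\mu_k,\infty)$. For $\mathcal H_\kappa$, note that (4) gives
$$G_t(\mu)=a\sum_lw_l'^2\int_0^1te^{-t(\mu_l'+r(\mu-\mu_l'))}dr.$$
By (22) and (23), the difference is then at most $C\delta\,G_{t/2}(\mu_k)/\Gamma(t)\le C\delta\,\psi^S_{t/2}(\mu_k)$. The bound (20) concludes the proof. ∎

**Theorem 13.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and all $\kappa,\gamma\in[-1/\Delta z,0)$:*

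*α) in both models, $c\,\Omega(\mathcal E)\le\Omega(\mathcal G)\le\Omega(\mathcal E)$;*

*β) in the approximate model, $c\,\Omega(\mathcal S_\kappa)\le\Omega(\mathcal H_\kappa)\le\Omega(\mathcal S_\kappa)$.*

**Proof.** The upper bounds follow from Proposition 3.

By (1)–(3), in either case $\nu_j\asymp(j/n)^2$ for $j\ge3$. Put $k_m=\min(m,N-m)$. For $k_m\ge2$, summation gives
$$t_m\asymp\frac{n(N-m)}m,\qquad\delta_m\asymp\frac1{k_m},\qquad k_m\asymp\min\Big(t_m,\frac{n^2}{t_m}\Big).\tag{24}$$

Call $m$ *interior* if $k_m\ge k_0$, where $k_0$ is a large absolute integer. For such $m$, we have $\delta_m\le1/4$ and $\tau_m:=\frac12\log t_m\in[0,\log n]$. By Lemmas 12 and 9α,
$$[\tilde\psi_m]_{t_m}=f^i_{\tau_m}+d_m,\qquad|d_m(y)|\le Ck_m^{-1}e^{-|y-\tau_m|/2}.\tag{25}$$

Group the interior indices according to the integer $j$ for which $\tau_m\in[j,j+1)$. Let $U_j'$ and $D_j$ consist of the corresponding functions $[\tilde\psi_m]_{t_m}$ and $d_m$. By (24), every index of the $j$-th group has
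$$k_m\asymp R_j:=\min(e^{2j},n^2e^{-2j}).$$
Each value of $k_m$ occurs at most twice, so the group has at most $CR_j$ elements. Therefore
$$\|D_j\|_W\le\Big(\sum_{d\in D_j}\|d\|_2^2\Big)^{1/2}\le CR_j^{-1/2},\qquad\sup_{d\in D_j}\|d\|_1\le CR_j^{-1}.$$

The functions in $U_j'$ are nonnegative. By (25) and the last display, they inherit the conditions (9) from $f^i$, provided $k_0$ is large enough. So the nonempty $U_j'$ form a chain.

Since $\sum_{0\le j\le\log n}R_j^{-1/4}\le C$, Lemma 6 applies. The interior inequalities thus hold together with probability at least $cP_{f^i}([0,\log n])$. This is at least $c\,\Omega(\mathcal E)$ for $i=E$, and at least $c\,\Omega(\mathcal S_\kappa)$ for $i=S$.

At most $2k_0$ inequalities remain, and their coefficients are nonnegative. By Slepian's inequality, imposing them costs a factor of at most $2^{2k_0}$. ∎

**Remark 14.** α) In particular, $\Omega(\mathcal F^{(n)})\asymp n^{-2\theta}$, against $2^{-n}$ for the nonpositive orthant. For the PDE, replacing $\mathcal F\cap V_n$ by $\mathcal G$ raises the solid angle from at most $(n+1)2^{-n}$ to the order $n^{-2\theta}$.

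β) For the approximate model, no sufficient condition for suitability can exceed the solid angle of (7) by more than an absolute factor.

γ) The gap between the exponents is small. Proposition 8 gives $0.1875\le\beta_S<0.223$, while the simulations of [12] suggest $\beta_E\approx0.241$. The latter value is not used in any proof. The constants in Theorems 10 and 13 have not been evaluated, so no numerical probability is claimed for a given $n$.

## 6 Conclusion

For fixed negative gains, the probability that an isotropic initial estimation error of order $n$ is suitable decays only like $n^{-\beta_S}$, with $\beta_S<0.223$. Requiring the observer to underestimate the controlled end at all times loses a power of $n$. Replacing that requirement by $n$ linear inequalities loses only a constant. For the discretized system, applying the same construction to the whole closed loop recovers the lost power. Raising the feedback gain shrinks the suitable cone, so the least gain that ensures a given stability margin is also the most tolerant of estimation errors.

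The exact value of $\beta_S$, the best constants in Theorem 13, and the extension to convection-diffusion-reaction systems are left open.

## Appendix A. Proof of Lemma 9: additional details

*Estimates (18) and (19).* For $u\in I_k$, (3) gives $|u-\vartheta_k|\le\pi/n$. Then (18) follows from (1) and (2), because $2\sin(\cdot/2)$ is 1-Lipschitz and $\max(2u/\pi,\,u-u^3/24)\le2\sin(u/2)\le u$ on $[0,\pi]$.

By (3), $0<\sin2n\vartheta_k\le2n\sin\vartheta_k$. Hence $\frac12\cos^2(\vartheta_k/2)\le\omega_k^2\le1$. If $u\le1$, then $\vartheta_k\le1+\pi/4$, so $\omega_k\ge c$.

The upper bound on $1-\omega_k$ is trivial unless $2\pi/n\le u\le1$. In that range $u/2\le\vartheta_k\le3u/2$, and the bound follows from
$$1-\omega_k\le1-\omega_k^2\le\frac{\vartheta_k^2}4+\frac1{2n\sin\vartheta_k}.$$

*Estimate (20).* Only $i=S$ needs a proof. The lower bound is clear. Since $g$ decreases, Chebyshev's integral inequality gives $\psi^S_t(\mu)\le(1-e^{-t\mu})/(t\mu)\le\zeta(t\mu)$.

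Let $Y_t(\mu)=G_t(\mu)/t=\int_0^1g(tr)e^{-t\mu(1-r)}dr$. From (4) and $xe^{-x}\le e^{-x/2}$, we get $|sg'(s)|\le g(s/2)$. Since also $Y_{t/2}(0)\le2Y_t(0)$,
$$|t\,\partial_tY_t(\mu)|\le2Y_{t/2}(\mu)\le2\zeta(t\mu/2)\,Y_{t/2}(0)\le8\zeta(t\mu)\,Y_t(0).$$
The quotient rule for $\psi^S_t=Y_t/Y_t(0)$ completes the proof of (20).

*Estimate (21).* In the first case the difference vanishes. The estimate is also trivial when $J$ is a point. For the other cases, put $\Pi(s)=\int_0^sp$. Integrating (5) and using $0\le\Pi*g\le\Pi\,\Gamma$ gives
$$\frac{a\Pi}{1+a\Pi}\le\Gamma\le\min(a\Pi,1).\tag{26}$$

Let $\bar p(s)=\frac2\pi\int_0^\infty\rho_s(u)\,du$. As $\rho_s$ is nonincreasing and $\rho_s(0)=1$, we have $|p-\bar p|\le1/n$. Together with $p\ge1/n$, this yields $p\ge\bar p/2$. For the PDE, $\bar p(s)=(\pi s)^{-1/2}$. For the approximate model,
$$\bar p(s)=\frac2\pi\int_0^2\sqrt{1-x^2/4}\;e^{-sx^2}dx=(\pi s)^{-1/2}+O\big(\min(s^{-1/2},s^{-3/2})\big).$$
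In both cases $\bar p(s)\ge cs^{-1/2}$ for $s\ge1$. Since $p$ is nonincreasing, we conclude that
$$\Pi(s)=2\sqrt{s/\pi}+O(1+s/n),\qquad\Pi(s)\ge c\sqrt s\ \text{ for }s\ge1.\tag{27}$$
Now write $\psi^S_t(\mu)=\int_0^1e^{-t\mu(1-r)}dH_t(r)$, where $H_t(r)=\Gamma(tr)/\Gamma(t)$.

In the second case, $\eta=\max(t^{-1/2},\sqrt t/\ell)$ and $a\Pi(t)\le C\eta$. By (26) and (27),
$$\Gamma(tr)=2a\sqrt{t/\pi}\,\big(\sqrt r+O(\eta)\big)$$
uniformly in $r\in[0,1]$. Hence $|H_t(r)-\sqrt r|\le C\eta$, by division when $\eta$ is small and trivially otherwise. An integration by parts gives (21).

In the third case, $\ell=1/a$ and $1/(a\sqrt t)\le\eta$. Use $0\le e^{-x(1-r)}-e^{-x}\le2r$, and then (26) and (27), to obtain
$$0\le\psi^S_t(\mu)-e^{-t\mu}\le2\int_0^1(1-H_t(r))\,dr\le2\int_0^1\frac{dr}{1+a\Pi(tr)}\le\frac2t+\frac C{a\sqrt t}\le C\eta.$$

## Appendix B. Proof of Theorem 10: additional details

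Let $t\ge n^2$ and $k\ge2$. By (1)–(3), $n^2\mu_1\le\pi^2/4$ and $n^2(\mu_k-\mu_1)\ge ck^2$. This proves the required bound for $\psi^E_t$.

For $\psi^S_t$, write $G_t(\mu)=\int_0^tg(t-s)e^{-\mu s}ds$ and put $g_0=g(t-n^2/2)$. Split the integral at $s=n^2/2$. Since $g$ decreases,
$$G_t(\mu_k)\le\frac{g_0}{\mu_k}+e^{-(\mu_k-\mu_1)n^2/2}\,G_t(\mu_1).$$
Keeping only $s\in[n^2/2,n^2]$ gives $G_t(\mu_1)\ge\frac12n^2e^{-\pi^2/4}g_0$. Therefore $G_t(\mu_k)\le Ck^{-2}G_t(\mu_1)$.
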